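# Position-dependent diffusion in high dimension: a linear lower bound for Riemannian HMC and a dimension-free error estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian Manifold Hamiltonian Monte Carlo (RMHMC) provides an unbiased discretization of overdamped Langevin dynamics with a position-dependent diffusion coefficient. We ask what this discretization costs when the dimension $m$ is large. We first show that it can need at least a constant times $m$ iterations to follow the dynamics for one unit of time, whatever the integrator, the solver and the trajectory length. This happens for a flat potential and a smooth, well-conditioned coefficient. We then show that this cost is not intrinsic. When the position dependence is placed in the friction instead of the mass, the law of the diffusion is approximated from a warm start within $\epsilon$ in total variation with $O(\epsilon^{-1}\ln^2\epsilon)$ evaluations of the coefficient, independently of $m$. Each is accompanied by $O(m^{1/4})$ force evaluations. The proof uses neither product structure nor convexity, and only first derivatives of the coefficient are controlled. In fixed dimension, convergence holds for every measurable, uniformly elliptic coefficient.

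## 1 Introduction

Overdamped Langevin dynamics with a position-dependent diffusion coefficient describe colloids and polymers in a solvent, and arise when molecular models are coarse-grained. For a potential $V$ and a field $D$ of symmetric positive definite $m\times m$ matrices, they read
$$
dq_t=\bigl(-D\nabla V+\operatorname{div}D\bigr)(q_t)\,dt+\sqrt{2D(q_t)}\,dW_t, \tag{1}
$$
and are reversible for the probability measure $\pi\propto e^{-V}$. In these applications the law of $q_t$ at finite times matters, $m$ is large, and evaluating $D$ is often the most expensive operation. A Metropolis correction removes the bias of a discretization on $\pi$ [5], but its rejections perturb the dynamics. For the Euler–Maruyama proposal with time step $h$, the rejection probability is of order $h^{3/2}$ when $D$ is constant, and of order $h^{1/2}$ otherwise [9].

Lelièvre, Santet and Stoltz [17] recover the exponent $3/2$ with RMHMC [12], which is based on the nonseparable Hamiltonian
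$$
H(q,p)=V(q)-\tfrac12\ln\det D(q)+\tfrac12\,p^{\mathsf T}D(q)p. \tag{2}
$$
The usual integrators for (2) are implicit, and they make them unbiased through a reversibility check. Under hypotheses on the solver, they prove that one step of size $\sqrt{2h}$ discretizes (1) with weak order one [17, Section 3.3].

Their analysis is in fixed dimension. The customary heuristic for product models [21] turns a rejection probability $h^\kappa$ into the condition $h^\kappa\sqrt m\lesssim1$. It suggests that RMHMC lowers the number of iterations per unit time from $m$ to $m^{1/3}$. We ask whether this is so and, more generally, whether the number of evaluations of $D$ has to grow with the dimension at all.

**Main results.** Both answers are negative.

- RMHMC needs at least order $m$ iterations to move the quantity $m^{-1}\ln\det D$, for every integrator, as soon as $\operatorname{Var}_\pi V=O(m)$ (Theorem 2). Corollary 3 gives two smooth examples, one with constant determinant, where the total variation distance between the $n$-th iterate and $q_t$ is at least $(1-e^{-t})/4-13\sqrt{n/m}$.
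- We analyze a scheme which uses $D$ only in a partial refreshment of the momentum, placed between two Störmer–Verlet trajectories with step $\Delta t$ and duration $\sqrt h$ (Algorithm 1). On a class of models containing both examples, its total variation error at a fixed time is at most
$$
C\,\varepsilon\ln^2\varepsilon,\qquad \varepsilon=h+\sqrt m\,\Delta t^2,
$$
with $C$ independent of $m$ (Theorem 5). The step $h$ between two evaluations of $D$ can therefore be chosen independently of the dimension. The bound is uniform in time under a spectral gap (Corollary 6), and convergence persists for discontinuous $D$ (Theorem 7).

The upper bound concerns the simulation of a prescribed dynamics, from an initial law with bounded density with respect to $\pi$. The time step is limited by the stiffness of $V$ in the Euclidean metric, so Algorithm 1 does not replace RMHMC as a preconditioner. The lower bound does not say that RMHMC is slow for every $D$. We do not claim that the logarithms or the exponent $1/4$ are optimal, and we report no numerical experiments.

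Let us situate these results in the literature. The Metropolized schemes of [5, 9, 17] and the unadjusted scheme of [6] come with error estimates in fixed dimension. Dimension-explicit sampling bounds with multiplicative noise, such as [18, 22], hold under different geometric hypotheses and use steps which shrink polynomially with $m$. We know of no earlier total variation bound for (1) with a dimension-free number of evaluations of $D$. For constant $D$, the scaling $m^{1/4}$ is established in [3] for product targets, and by Chen, Gatmiry and Jiang [7] under our Assumption 1 and isoperimetry. Theorem 2 quantifies the random walk of the energy discussed by Betancourt [4].

Algorithm 1 is assembled from known ingredients, and our contribution is its analysis. Partial refreshment is due to Horowitz [13], and position-dependent friction is studied for instance in [14, 16]. The term $\operatorname{div}D$ is generated by evaluating $D$ at a displaced point, as in [8, 10]. The Hug algorithm [19] also changes the velocity at a midpoint in a position-dependent way.

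**Outline of the work.** Section 2 introduces the assumptions and proves the lower bound. Section 3 presents the algorithm and states the error estimates. These are deduced in Section 4 from four lemmas, whose proofs are gathered in Section 5.

## 2 A linear lower bound for RMHMC

We fix the setting in Section 2.1, and exhibit slow variables of RMHMC in Section 2.2.

### 2.1 Notation and assumptions

Positions belong to $\mathbb R^m$ or to the torus $\mathbb T^m$ of period $2\pi$. For a vector field $j$, set $\nabla^*j=\nabla V\cdot j-\operatorname{div}j$. The generator $\mathcal L=-\nabla^*D\nabla$ of (1) is the self-adjoint operator on $L^2(\pi)$ associated with
$$
\mathcal E(u,v)=\int\nabla u^{\mathsf T}D\,\nabla v\,d\pi,\qquad u,v\in H^1(\pi).
$$
We also write $\mathcal L_0=-\nabla^*\nabla$. The initial law is $\rho\,\pi$, so that the diffusion has law $\nu_t=(e^{t\mathcal L}\rho)\,\pi$ at time $t$. The law of the $n$-th numerical iterate $q^n$ is $\nu^n$, and $\mathrm{TV}(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$. The Frobenius norm is denoted by $|\cdot|_F$.

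**Assumption 1.** The potential $V$ is smooth, $e^{-V}$ is integrable, and there is $L\ge1$ such that, for all $q$ and all $\xi\in\mathbb R^m$,
$$
|\nabla^2V(q)\xi|\le L|\xi|,\qquad |\nabla^3V(q)[\xi]|_F\le L|\xi|.
$$

**Assumption 2.** The field $D$ is Borel and symmetric, and $\alpha I\le D\le I$ for some $\alpha>0$.

**Assumption 3.** The field $D$ is Lipschitz, and $\sum_{i=1}^m(\partial_iD)^2\le L^2I$ almost everywhere.

The normalization $D\le I$ is a choice of time unit. Assumption 3 holds uniformly in $m$ when $D$ is a Lipschitz function, in operator norm, of a fixed number of Lipschitz collective variables. It also holds for banded matrices whose entries are Lipschitz functions of a bounded number of neighboring coordinates. **Constants denoted by $C$ depend only on $L$ and $\alpha$.**

Given a Hamiltonian $H$, let $\mu\propto e^{-H}$ be the associated probability measure on phase space. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_r$ refer to $\mu$, with Euclidean or Frobenius norms for vectors and matrices. Functions of $q$ are regarded as functions of $(q,p)$. Let $S(q,p)=(q,-p)$.

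For a measurable involution $\psi$ preserving the Lebesgue measure, the *Metropolis move* sends $x$ to $\psi(x)$ with probability $a(x)=\min(1,e^{H(x)-H(\psi(x))})$, and stays at $x$ otherwise. Since $ae^{-H}=\min(e^{-H},e^{-H\circ\psi})$,
$$
\text{the measure }a\,\mu\text{ is invariant under }\psi. \tag{3}
$$
In particular, the move is reversible for $\mu$.

### 2.2 Slow variables of RMHMC

In this section $H$ is given by (2).

**Definition 1.** An *RMHMC chain* starts from the law $\rho(q)\,\mu(dq\,dp)$. Each iteration consists of a momentum update, a Metropolis move possibly followed by $S$, and a second momentum update. A momentum update is a Markov transition which leaves $q$ unchanged, and whose operator is self-adjoint and nonnegative on $L^2(\mu)$.

This covers the HMC and generalized HMC algorithms with reversibility checks of [17], with any solver and any number of integration steps. The momenta may be resampled, or evolved by the Ornstein–Uhlenbeck process with friction $\gamma$. The latter may be integrated exactly, or by the midpoint rule when $\gamma\Delta t\le4$.

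**Lemma 1.** *Let $f\in L^2(\pi)$, and let $F\in L^2(\mu)$ be even in $p$. For every RMHMC chain and every $n\ge1$,*
$$
|\nu^n(f)-\nu^0(f)|\le\|\rho\|_2\Bigl(4\sqrt n\,\|F-f\|_2+n\,\|a\,(F\circ\psi-F)\|_2\Bigr).
$$

*Proof.* Let $\rho_0,\dots,\rho_{3n}$ be the densities with respect to $\mu$ along the successive substeps. Each substep preserves $\mu$, so $\|\rho_k\|_2$ is nonincreasing. A Metropolis substep changes the mean of $F$ by $\langle\rho_k,a(F\circ\psi-F)\rangle$.

A momentum update does not change the mean of $f$, so it changes that of $F$ by $\langle\rho_{k+1}-\rho_k,F-f\rangle$. For such an update, the inequality $(1-x)^2\le1-x^2$ on $[0,1]$ gives
$$
\|\rho_{k+1}-\rho_k\|_2^2\le\|\rho_k\|_2^2-\|\rho_{k+1}\|_2^2.
$$
By the Cauchy–Schwarz inequality, the $2n$ momentum updates contribute at most $\sqrt{2n}\,\|\rho\|_2\|F-f\|_2$ in total. Replacing $F$ by $f$ at both ends costs $2\|\rho\|_2\|F-f\|_2$, and $2+\sqrt{2n}\le4\sqrt n$. ∎

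**Theorem 2.** *Suppose that Assumption 2 holds and that $V\in L^2(\pi)$. Let $\ell=m^{-1}\ln\det D$. For every RMHMC chain and every $n\ge1$,*
$$
|\nu^n(\ell)-\nu^0(\ell)|\le\frac{\|\rho\|_2}{m}\Bigl(4\sqrt{n\,(2m+4\operatorname{Var}_\pi V)}+3n\Bigr). \tag{4}
$$

*Proof.* Take $F=1+\frac2m(\pi(V)-H)$, so that
$$
F-\ell=-\tfrac2m\bigl(V-\pi(V)\bigr)-\tfrac1m\bigl(p^{\mathsf T}Dp-m\bigr).
$$
Under $\mu$, the variable $p^{\mathsf T}Dp$ has the $\chi^2_m$ law and is independent of $q$. Hence $\|F-\ell\|_2^2=(2m+4\operatorname{Var}_\pi V)/m^2$.

The function $\Delta H=H\circ\psi-H$ changes sign under $\psi$. By (3),
$$
\int a\,(\Delta H)^2\,d\mu=2\int_{\{\Delta H>0\}}e^{-\Delta H}(\Delta H)^2\,d\mu\le 8e^{-2}.
$$
Therefore $\|a(F\circ\psi-F)\|_2\le3/m$, and Lemma 1 applies. ∎

**Corollary 3.** *On $\mathbb T^m$ with $m\ge3$, let $V=0$ and $\rho=1+\cos q_1$. Consider either of the following situations.*

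1. *$D=\operatorname{diag}\bigl(1,\,e^{\cos q_1-1}I_{m-1}\bigr)$, with an arbitrary RMHMC chain.*
2. *$m=2k+1$ and $D=\operatorname{diag}\bigl(1,\,\frac1{2+\cos q_1}I_k,\,\frac{2+\cos q_1}3I_k\bigr)$, which has constant determinant. The chain uses any number of generalized Störmer–Verlet or implicit midpoint steps, with any solver and a reversibility check.*

*Then Assumptions 1–3 hold with $L=1$ and $\alpha=e^{-2}$, and for all $n\ge1$ and $t>0$,*
$$
\mathrm{TV}(\nu^n,\nu_t)\ge\frac{1-e^{-t}}4-13\sqrt{\frac nm}.
$$

*Proof.* The assumptions are checked directly, and we may suppose $n\le m$. The function $f=\cos q_1$ satisfies $\mathcal Lf=-f$, so $\nu_t(f)=e^{-t}/2$. Since $|f|\le1$, it suffices to prove that $|\nu^n(f)-\frac12|\le26\sqrt{n/m}$. Note that $\|\rho\|_2^2=3/2$.

In the first case, $\ell=\frac{m-1}m(f-1)$ and the bound follows from (4).

In the second case, $H$ does not depend on $q_2,\dots,q_m$. Every solution of either scheme thus conserves $p_2,\dots,p_m$, and $F=k^{-1}\sum_{i=2}^{k+1}p_i^2-2$ satisfies $F\circ\psi=F$. Given $q$, these momenta are independent centered Gaussians of variance $2+\cos q_1$. Hence $\|F-f\|_2^2=9/k\le27/m$, and Lemma 1 gives the bound. ∎

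**Remark 1.** Estimate (4) also holds for Metropolis–Hastings algorithms whose proposed increment $p$ has law $\mathcal N(b(q),2hD(q))$, for any $b$. Take for $H$ the negative logarithm of the joint density of $(q,p)$, and $\psi(q,p)=(q+p,-p)$. The sign of $\ln\det D$ in $H$ changes, and evenness is not needed since $S$ is not applied. In the first example, RMHMC and the Metropolized Euler–Maruyama scheme thus obey the same lower bound.

## 3 A discretization with a dimension-free time step

The obstruction above comes from the dependence on $q$ of the law of the momenta. We remove this dependence in Section 3.1, and state the resulting error estimates in Section 3.2.

### 3.1 The algorithm and its Dirichlet form

From now on, $H(q,p)=V(q)+|p|^2/2$ and $\mu=\pi\otimes\mathcal N(0,I)$. Let $\varphi(q,p)=(q',p')$ be the Störmer–Verlet step
$$
q'=q+\Delta t\,p-\tfrac{\Delta t^2}2\nabla V(q),\qquad p'=p-\tfrac{\Delta t}2\bigl(\nabla V(q)+\nabla V(q')\bigr).
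$$
For $N\ge1$, the map $\psi=S\circ\varphi^N$ is an involution which preserves the Lebesgue measure. Set
$$
s=N\Delta t,\qquad h=s^2,\qquad\eta=\sqrt m\,\Delta t^2,\qquad\varepsilon=h+\eta. \tag{5}
$$

> **Algorithm 1.** Start from $q^0$ and set $n=0$.
>
> [1.i] Draw $p\sim\mathcal N(0,I)$.
>
> [1.ii] Apply the Metropolis move to $(q^n,p)$, and call the result $(\hat q,\hat p)$.
>
> [1.iii] Draw $G\sim\mathcal N(0,I)$. With $\hat D=D(\hat q)$, set $\check p=(I-\hat D)\hat p+(2\hat D-\hat D^2)^{1/2}G$.
>
> [1.iv] Apply the Metropolis move to $(\hat q,\check p)$, and call the resulting position $q^{n+1}$.
>
> [1.v] Increase $n$ by one and return to [1.i].

An iteration uses one evaluation of $D$ and $2N$ new evaluations of $\nabla V$. The following heuristic explains the choice of [1.iii]. If both moves are accepted, then
$$
q^{n+1}-q^n\approx s\hat Dp+s(2\hat D-\hat D^2)^{1/2}G-hD\nabla V,\qquad \hat D\approx D(q^n+sp).
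$$
To leading order, this increment has covariance $2hD$ and mean $h(\operatorname{div}D-D\nabla V)$.

Let $\Pi$ denote integration in $p$ against $\mathcal N(0,I)$. Let $M$ and $O$ be the transition operators of the Metropolis move and of step [1.iii]. The chain $(q^n)$ has transition operator $\mathcal P=\Pi MOM$ on $L^2(\pi)$. We define
$$
\mathcal L_h=\frac{\mathcal P-1}h,\qquad\mathcal E_h(u,v)=-\langle u,\mathcal L_hv\rangle,\qquad\delta v(q,p)=\frac{v(y)-v(q)}s,
$$
where $y=y(q,p)$ is the position component of $\psi(q,p)$.

**Proposition 4.** *Suppose that Assumption 2 holds. The operators $O$ and $\mathcal P$ are self-adjoint, with spectra in $[0,1]$. For $F\in L^2(\mu)$ and square integrable vector fields $w(q)$,*
$$
\langle F,(1-O)F\rangle\ge\alpha\|F-\Pi F\|_2^2,\qquad(1-O)(p\cdot w)=p\cdot Dw. \tag{6}
$$
*For bounded functions $u,v$ of the position,*
$$
\mathcal E_h(u,v)=\langle a\,\delta u,(1-O)(a\,\delta v)\rangle+\int a(1-a)\,\delta u\,\delta v\,d\mu. \tag{7}
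$$

*Proof.* Fix $q$ and an orthonormal eigenbasis of $D(q)$, with eigenvalues $d_i\in[\alpha,1]$. By Mehler's formula, the Hermite polynomial in $p$ with multi-index $(k_i)$ is an eigenfunction of $O$, with eigenvalue $\prod_i(1-d_i)^{k_i}$. This proves the statements on $O$. Those on $\mathcal P$ follow, since $M$ is a self-adjoint contraction. Next,
$$
h\,\mathcal E_h(u,v)=\langle Mu,(1-O)Mv\rangle+\int\bigl(M(uv)-Mu\,Mv\bigr)\,d\mu.
$$
Here $Mv=v+sa\,\delta v$, the operator $1-O$ annihilates functions of $q$, and the last integrand equals $h\,a(1-a)\,\delta u\,\delta v$. ∎

### 3.2 Error estimates in total variation

Write $R=(1-\mathcal L)^{-1}$, $R_h=(1-\mathcal L_h)^{-1}$ and $\varepsilon_\star=\min(e^{-2},1/(2L))$.

**Theorem 5.** *Suppose that Assumptions 1–3 hold and that $\varepsilon\le\varepsilon_\star$. For all bounded measurable functions $f,\rho$,*
$$
|\langle\rho,(R_h-R)f\rangle|\le C\varepsilon\,\|\rho\|_\infty\|f\|_\infty. \tag{8}
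$$
*For every bounded initial density $\rho$, every $n\ge1$ and $t=nh$, Algorithm 1 satisfies*
$$
\mathrm{TV}(\nu^n,\nu_t)\le C\|\rho\|_\infty\,(1+t)\Bigl(1+\frac{|\ln\varepsilon|}t\Bigr)^2\varepsilon. \tag{9}
$$

**Corollary 6.** *Suppose that Assumptions 1–3 hold. Take $N=\lceil m^{1/4}\rceil$ and $h\le\varepsilon_\star/2$. For $t=nh\ge1$,*
$$
\mathrm{TV}(\nu^n,\nu_t)\le C\|\rho\|_\infty\,h\,\bigl(t+\ln^2h\bigr).
$$
*If $\mathcal L$ has a spectral gap $\lambda>0$, then $t$ may be replaced by $\lambda^{-1}|\ln h|$ on the right-hand side.*

*Proof.* We have $h\le\varepsilon\le2h$, so the first bound follows from (9). For the second, let $T$ be the first multiple of $h$ above $\max(1,\lambda^{-1}|\ln h|)$. The first bound covers $t\le T$. For $t\ge T$, the spectral gap gives $\mathrm{TV}(\nu_t,\pi)\le\|\rho\|_\infty h$. Since the chain preserves $\pi$, we also have $\mathrm{TV}(\nu^n,\pi)\le\mathrm{TV}(\nu^{T/h},\nu_T)+\mathrm{TV}(\nu_T,\pi)$. ∎

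At a fixed time, accuracy $\epsilon$ thus takes $O(\epsilon^{-1}\ln^2\epsilon)$ iterations in every dimension. This applies to both examples of Corollary 3. Without Assumption 3, we still obtain convergence, though with no rate. Lattice approximations for such coefficients go back to Stroock and Zheng [23].

**Theorem 7.** *Fix $m$, $V$ and $D$ satisfying Assumptions 1 and 2, and an initial density $\rho\in L^1(\pi)$. If $h\to0$ and $nh\to t>0$, with any choice of $N$, then $\mathrm{TV}(\nu^n,\nu_t)\to0$.*

## 4 Comparison of the discrete and continuous dynamics

Because of rejections, $\mathcal P$ does not regularize, and we have no dimension-free pointwise bounds on derivatives of $e^{t\mathcal L}f$. We therefore compare Dirichlet forms. Section 4.1 states the required estimates and Section 4.2 carries out the comparison. Theorems 5 and 7 are proved in Sections 4.3 and 4.4. In the rest of the paper, Assumptions 1 and 2 hold and $\varepsilon\le\varepsilon_\star$.

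### 4.1 Preliminary estimates

Let $(Q_t,P_t)$ be the exact Hamiltonian trajectory issued from $(q,p)$. On the torus, exact and numerical trajectories are lifted to $\mathbb R^m$. The operators $U_tF=F(Q_t,P_t)$ are isometries of every $L^r(\mu)$, with generator $A=p\cdot\nabla_q-\nabla V\cdot\nabla_p$. In particular,
$$
\|U_tF-F\|_r\le|t|\,\|AF\|_r. \tag{10}
$$
For $u\in H^1(\pi)$, we have $Au=p\cdot\nabla u$ and $\|Au\|_2=\|\nabla u\|_2$.

The first lemma contains an $L^2$ variant of the acceptance estimate [7, Lemma 3].

**Lemma 8.** *It holds that $\|1-a\|_2+\|y-Q_s\|_4\le Cs\eta$.*

The second recovers a gradient from the difference quotient of an arbitrary bounded function.

**Lemma 9.** *Let $v$ be a bounded Borel function of the position. Set $\bar v=\Pi(v\circ y)$, and let $\sigma(q)$ be the standard deviation of $\delta v(q,\cdot)$ under $\mathcal N(0,I)$. Then $\bar v$ is Lipschitz and, almost everywhere,*
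$$
|\nabla\bar v-\Pi(p\,\delta v)|\le Ch\,\sigma,\qquad|\nabla\bar v|\le C\sigma\le C\|v\|_\infty/s.
$$

The third treats the difference quotients of regular functions.

**Lemma 10.** *Let $u\in C_c^\infty$ satisfy $\|u\|_\infty+\|\mathcal L_0u\|_2\le1$. Then $\|\nabla u\|_2+\|A^2u\|_2\le C$, and*
$$
\Bigl\|a\,\delta u-\frac{U_su-u}s\Bigr\|_2\le C\eta,\qquad\int a(1-a)(\delta u)^2\,d\mu\le C(s+\eta)^2.
$$

The last lemma is the only place where the regularity of $D$ is used.

**Lemma 11.** *Suppose that Assumption 3 holds. For $u\in C_c^\infty$,*
$$
\|\mathcal L_0u\|_2+\|A(p\cdot D\nabla u)\|_2\le C\bigl(\|u\|_2+\|\mathcal Lu\|_2\bigr).
$$
*Moreover, every bounded $u$ in the domain of $\mathcal L$ is the limit in graph norm of functions in $C_c^\infty$ bounded by $\|u\|_\infty$.*

### 4.2 Comparison of the Dirichlet forms

**Proposition 12.** *Let $v$ be Borel with $|v|\le2$, and set $\Lambda=\mathcal E_h(v,v)^{1/2}$. Then*
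$$
\|\nabla\bar v\|_2\le C(\Lambda+\eta),\qquad\|v-\bar v\|_2\le C(s\Lambda+\eta). \tag{11}
$$
*For $u$ as in Lemma 10,*
$$
|\mathcal E_h(u,v)-\mathcal E(u,\bar v)|\le C\bigl((s+\eta)\Lambda+\eta\bigr). \tag{12}
$$

*Proof.* Since $|\delta v|\le4/s$, Lemma 8 gives $\|(1-a)\delta v\|_2\le C\eta$. By (6) and (7),
$$
\|\sigma\|_2=\|(1-\Pi)\delta v\|_2\le\alpha^{-1/2}\Lambda+C\eta.
$$
The first bound in (11) follows from Lemma 9. By Bessel's inequality, $F\mapsto\Pi(pF)$ is a contraction in $L^2$. The same lemma therefore shows that $w=\Pi(p\,a\,\delta v)$ satisfies
$$
\|\nabla\bar v-w\|_2\le C(h\Lambda+\eta). \tag{13}
$$

For the second bound in (11), write $(v-\bar v)(q)$ as
$$
(1-a)(v-\bar v)(q)+a\bigl[v(q)-\bar v(y)\bigr]+a\bigl[\bar v(y)-\bar v(Q_s)\bigr]+a\bigl[\bar v(Q_s)-\bar v(q)\bigr].
$$
We bound the four terms in $L^2$.

- The first is at most $Cs\eta$, by Lemma 8.
- For the second, use $a^2\le a$, property (3), and the fact that $\psi$ exchanges $q$ and $y$. This gives the bound $\|v(y)-\bar v(q)\|_2=s\|\sigma\|_2$.
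- The third is at most $Cs^{-1}\|y-Q_s\|_2\le C\eta$, by Lemmas 8 and 9.
- The fourth is at most $s\|\nabla\bar v\|_2$, by (10).

This proves (11).

For (12), Taylor's formula and Lemma 10 give
$$
r:=a\,\delta u-Au=\frac1s\int_0^s(s-t)\,U_tA^2u\,dt+r',\qquad\|r'\|_2\le C\eta, \tag{14}
$$
so that $\|r\|_2\le C(s+\eta)$. By (6) and (7),
$$
\mathcal E_h(u,v)=\int\nabla u^{\mathsf T}Dw\,d\pi+\langle r,(1-O)(a\,\delta v)\rangle+\int a(1-a)\,\delta u\,\delta v\,d\mu.
$$
Both forms in (7) are nonnegative. The Cauchy–Schwarz inequality and Lemma 10 thus bound the last two terms by $C(s+\eta)\Lambda$. We conclude with (13). ∎

### 4.3 Proof of Theorem 5

**Consistency.** Let $u\in C_c^\infty$ satisfy $|u|\le1$ and $\|\mathcal Lu\|_2\le2$. By Lemma 11, the hypothesis of Lemma 10 holds for $u/C$. Since $\mathcal E(u,\bar v)=-\langle\mathcal Lu,\bar v\rangle$, Proposition 12 yields, for $|v|\le2$,
$$
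|\mathcal E_h(u,v)+\langle\mathcal Lu,v\rangle|\le C\bigl((s+\eta)\,\mathcal E_h(v,v)^{1/2}+\eta\bigr). \tag{15}
$$

We need a sharper estimate on the diagonal. With $J=p\cdot D\nabla u$ and $r$ as in (14),
$$
\mathcal E_h(u,u)-\mathcal E(u,u)=2\langle J,r\rangle+\langle r,(1-O)r\rangle+\int a(1-a)(\delta u)^2\,d\mu.
$$
The last two terms are at most $C(s+\eta)^2\le C\varepsilon$. The function $J$ is odd in $p$, whereas $A^2u$ is even. By (10) and Lemmas 10 and 11,
$$
|\langle J,U_tA^2u\rangle|=|\langle U_{-t}J-J,A^2u\rangle|\le Ct.
$$
Inserting this into (14), we obtain
$$
|\mathcal E_h(u,u)-\mathcal E(u,u)|\le C\varepsilon. \tag{16}
$$

**Resolvent estimate.** We use the duality argument familiar from finite element analysis. Let $|f|\le1$, $u=Rf$ and $v=R_hf-u$. Both resolvents are Markov operators, so $|u|\le1$ and $|v|\le2$. Also $\|\mathcal Lu\|_2\le1$, by the spectral theorem. By the approximation statement in Lemma 11, estimates (15) and (16) hold for this $u$.

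The equations $(1-\mathcal L_h)(u+v)=f=(1-\mathcal L)u$ give
$$
\|v\|_2^2+\mathcal E_h(v,v)=-\langle\mathcal Lu,v\rangle-\mathcal E_h(u,v).
$$
By (15) and Young's inequality, the left-hand side is at most $C\varepsilon$. The same equations give
$$
\langle f,v\rangle=\|v\|_2^2+\mathcal E_h(v,v)+\mathcal E(u,u)-\mathcal E_h(u,u).
$$
Hence $|\langle f,(R_h-R)f\rangle|\le C\varepsilon$ by (16), and (8) follows by polarization.

**Estimate at a fixed time.** By homogeneity, let $|f|,|\rho|\le1$. The function
$$
\Phi(z)=\bigl\langle\rho,\bigl(e^{z\mathcal L_h}R_h^2-e^{z\mathcal L}R^2\bigr)f\bigr\rangle
$$
is holomorphic and bounded by $2$ on $\{\operatorname{Re}z>0\}$. Set $E=R_h-R$. Differentiating $\theta\mapsto e^{(z-\theta)\mathcal L_h}R_hRe^{\theta\mathcal L}$ shows that, for real $z>0$,
$$
e^{z\mathcal L_h}R_h^2-e^{z\mathcal L}R^2=e^{z\mathcal L_h}R_hE+\int_0^ze^{(z-\theta)\mathcal L_h}E\,e^{\theta\mathcal L}\,d\theta+E\,Re^{z\mathcal L}.
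$$
All the operators surrounding $E$ are self-adjoint and Markov. By (8), $|\Phi|\le K\varepsilon$ on $(0,2t)$, with $K=C(1+t)\ge2$.

We now apply the two-constants theorem [20, Theorem 4.3.7] in each half of the unit disc. It states that a holomorphic function bounded by $1$ on the disc, and by $\varepsilon$ on the real diameter, is bounded at $\zeta$ by $\varepsilon^{1-\omega(\zeta)}$. Here
$$
\omega(\zeta)=\frac2\pi\Bigl|\arg\frac{1+\zeta}{1-\zeta}\Bigr|\le2|\zeta|
$$
is the harmonic measure of the half circle. Applied to $\zeta\mapsto\Phi(t+t\zeta)/K$, this gives $|\Phi(z)|\le e^2K\varepsilon$ for $|z-t|\le t/|\ln\varepsilon|$. Cauchy's estimates then yield
$$
\bigl|\langle\rho,(e^{t\mathcal L_h}-e^{t\mathcal L})f\rangle\bigr|=|\Phi(t)-2\Phi'(t)+\Phi''(t)|\le CK\varepsilon\Bigl(1+\frac{|\ln\varepsilon|}t\Bigr)^2.
$$
Finally, the spectrum of $\mathcal P$ lies in $[0,1]$, so
$$
\|\mathcal P^n-e^{nh\mathcal L_h}\|_{L^2\to L^2}\le\sup_{0\le x\le1}|(1-x)^n-e^{-nx}|\le\frac1n. \tag{17}
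$$
Since $1/n\le\varepsilon/t$, taking the supremum over $f$ proves (9). ∎

### 4.4 Proof of Theorem 7

Here $\eta\le\sqrt m\,h\to0$. Let $|f|\le1$ and $v_h=R_hf$. Then $|v_h|\le1$ and $\mathcal E_h(v_h,v_h)\le1$. By (11), the family $(\bar v_h)$ is bounded in $H^1(\pi)$, and $\|v_h-\bar v_h\|_2\to0$. For $u\in C_c^\infty$, estimate (12) gives
$$
\langle u,f\rangle=\langle u,v_h\rangle+\mathcal E_h(u,v_h)=\langle u,\bar v_h\rangle+\mathcal E(u,\bar v_h)+o(1).
$$
As $C_c^\infty$ is dense in $H^1(\pi)$, it follows that $\bar v_h$ converges weakly to $Rf$ in $H^1(\pi)$. Rellich's theorem on bounded sets and the bound $|\bar v_h|\le1$ make the convergence strong in $L^2(\pi)$.

By density, $R_h\to R$ strongly. For contraction semigroups, this implies $e^{t\mathcal L_h}\to e^{t\mathcal L}$ strongly and locally uniformly in $t$ (the Trotter–Kato theorem [15, Theorem IX.2.16]). Together with (17), this proves the claim for bounded $\rho$. The general case follows since both evolutions are contractions of $L^1(\pi)$. ∎

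## 5 Proofs of the technical lemmas

We begin with three facts used repeatedly. First, for $\xi\in\mathbb R^m$,
$$
1=\int e^{V(q)-V(q+\xi)}\,\pi(dq)\ge e^{-L|\xi|^2/2}\int e^{-\xi\cdot\nabla V}\,d\pi.
$$
Each component of $\nabla V$ is therefore sub-Gaussian, and $\|\nabla V\|_r\le C\sqrt m$ for $r\le8$.

Second, for a bounded Lipschitz vector field $j$,
$$
\|\nabla^*j\|_2^2=\int\Bigl(\operatorname{Tr}\bigl[(\nabla j)^2\bigr]+j^{\mathsf T}\nabla^2V\,j\Bigr)\,d\pi. \tag{18}
$$
For $j\in C_c^\infty$ this follows from two integrations by parts, and in general from truncation and mollification.

Third, $A(p\cdot j)=-\nabla^*j+(p^{\mathsf T}\nabla j\,p-\operatorname{Tr}\nabla j)$, whence
$$
\|A(p\cdot j)\|_2^2\le\|\nabla^*j\|_2^2+2\|\nabla j\|_2^2. \tag{19}
$$
The same approximation shows that $p\cdot j$ belongs to the domain of $A$.

### 5.1 Proof of Lemma 8

**Moments.** Write $\tau=\Delta t$ and $g_t=\nabla V(Q_t)$. Then
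$$
\dot g_t=\nabla^2V(Q_t)P_t,\qquad\ddot g_t=\nabla^3V(Q_t)[P_t,P_t]-\nabla^2V(Q_t)g_t.
$$
For $T=\nabla^3V(q)$, Assumption 1 gives $|T|_F^2\le mL^2$. It also gives $|\nabla\Delta V|^2\le mL^2$, because $|\operatorname{Tr}T[\xi]|\le\sqrt m\,|T[\xi]|_F$. By Wick's formula,
$$
\Pi\bigl(|T[p,p]|^2\bigr)=2|T|_F^2+|\nabla\Delta V|^2,\qquad\Pi\bigl(T[p,p,p]^2\bigr)=6|T|_F^2+9|\nabla\Delta V|^2.
$$
The moments of a quadratic Gaussian polynomial are equivalent, with constants independent of the dimension. Since the flow preserves $\mu$, we obtain for all $t$
$$
\|P_t\|_8+\|g_t\|_8+\|\dot g_t\|_8+\|\ddot g_t\|_8\le C\sqrt m, \tag{20}
$$
$$
\|g_t\cdot\dot g_t\|_2+\|P_t\cdot\ddot g_t\|_2\le C\sqrt m. \tag{21}
$$

**Trajectory error.** The local error $(e_q,e_p)=(q',p')-(Q_\tau,P_\tau)$ is given by
$$
e_q=\frac12\int_0^\tau(\tau-t)^2\dot g_t\,dt,\qquad e_p=-\frac12\int_0^\tau t(\tau-t)\,\ddot g_t\,dt-\frac\tau2\bigl(\nabla V(Q_\tau+e_q)-g_\tau\bigr).
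$$
Its $L^8$ norm is at most $C\tau^3\sqrt m$. The map $\varphi$ is $(1+C\tau)$-Lipschitz and $N\tau\le1$. The global error is thus at most $C$ times the sum of the $N$ local errors taken along the exact trajectory. By stationarity, $\|y-Q_s\|_4\le CN\tau^3\sqrt m=Cs\eta$.

**Energy error over one step.** Write $X\simeq Y$ when $\|X-Y\|_2\le C\tau^3\sqrt m$. As $\tau^2\sqrt m\le1$, terms of size $\tau^5m$ or $\tau^7m^{3/2}$ are negligible in this sense. Expanding $b=H\circ\varphi-H$ around $(Q_\tau,P_\tau)$ gives
$$
b\simeq g_\tau\cdot e_q+P_\tau\cdot e_p\simeq\frac12\int_0^\tau(\tau-t)^2\Bigl(g_\tau-\frac\tau2\dot g_\tau\Bigr)\cdot\dot g_t\,dt-\frac12\int_0^\tau t(\tau-t)\,P_\tau\cdot\ddot g_t\,dt.
$$
By (20), up to errors bounded by $C\tau^2\sqrt m$ in $L^4$, we may replace $g_\tau-\frac\tau2\dot g_\tau$ by $g_t+(\frac\tau2-t)\dot g_t$, and $P_\tau$ by $P_t-(\tau-t)g_t$. Using (21), we find
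$$
b\simeq\frac12\int_0^\tau(\tau-t)^2\Bigl[\Bigl(\frac\tau2-t\Bigr)|\dot g_t|^2+t\,g_t\cdot\ddot g_t\Bigr]dt.
$$
Now $g_t\cdot\ddot g_t=\frac d{dt}(g_t\cdot\dot g_t)-|\dot g_t|^2$. The total derivative is negligible, by an integration by parts and (21). Hence
$$
b\simeq\frac12\int_0^\tau(\tau-t)^2\Bigl(\frac\tau2-2t\Bigr)|\dot g_t|^2\,dt.
$$
The weight has integral zero, and $\bigl\||\dot g_t|^2-|\dot g_0|^2\bigr\|_2\le C\tau m$. Therefore $\|b\|_2\le C\tau^3\sqrt m$.

**Rejection probability.** Let $B_k=H\circ\varphi^k-H$. Considering the first index, if any, at which $|B_k|>1$, we see that
$$
1-a\le\min(1,|B_N|)\le\sum_{k<N}|b\circ\varphi^k|\,\mathbf 1_{\{|B_k|\le1\}}.
$$
On $\{|B_k|\le1\}$, we have $e^{-H}\le e^{1-H\circ\varphi^k}$. Since $\varphi$ preserves the Lebesgue measure, each term has $L^2$ norm at most $\sqrt e\,\|b\|_2$. Summing gives $\|1-a\|_2\le Cs\eta$. ∎

### 5.2 Proof of Lemma 9

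We use an integration by parts of Bismut type, which converts a variation of $q$ into a variation of $p$. The successive Störmer–Verlet positions $y_0=q,\dots,y_N=y$ satisfy
$$
y_k=q+k\Delta t\,p-\sum_{l<k}\omega_{kl}\nabla V(y_l),
$$
where $\omega_{k0}=k\Delta t^2/2$ and $\omega_{kl}=(k-l)\Delta t^2$ for $l\ge1$. Thus $L\sum_l\omega_{kl}\le Lh/2\le1/4$. Differentiating, the Jacobian matrices $X_k=\partial_qy_k$ and $Y_k=\partial_py_k$ satisfy, in operator norm,
$$
|X_k|\le\tfrac43,\qquad|Y_k|\le\tfrac43s,\qquad\max\bigl(|X_N-I|,\,|s^{-1}Y_N-I|\bigr)\le\tfrac23Lh\le\tfrac13.
$$
In particular $|Y_N^{-1}|\le3/(2s)$. For a unit vector $\xi$, set $\zeta=Y_N^{-1}X_N\xi$ and $\zeta'=\zeta-\xi/s$. Then $|\zeta|\le2/s$ and $|\zeta'|\le2Ls$.

To bound $\partial_p\zeta$ at a point $(q,p_0)$, freeze $z=\zeta(q,p_0)$ and let $w_k=X_k\xi-Y_kz$. At $p_0$ we have $|w_k|\le4$, and $W_k=\partial_pw_k$ satisfies
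$$
W_k=-\sum_{l<k}\omega_{kl}\Bigl(\nabla^2V(y_l)W_l+\nabla^3V(y_l)[w_l]\,Y_l\Bigr).
$$
Assumption 1 gives $\max_k|W_k|_F\le Chs$. Differentiating $X_N\xi=Y_N\zeta$ shows that $Y_N\,\partial_p\zeta=W_N$ at $p_0$. Hence $|\partial_p\zeta|_F\le Ch$.

Let $\nabla_p^*\zeta'=p\cdot\zeta'-\operatorname{div}_p\zeta'$. This function has zero Gaussian mean. By (18) for the Gaussian measure, $\Pi[(\nabla_p^*\zeta')^2]\le Ch$.

If $v$ is $C^1$ and bounded with its gradient, then $\xi\cdot\nabla_q(v\circ y)=\zeta\cdot\nabla_p(v\circ y)$. Integrating by parts in $p$,
$$
\xi\cdot\nabla\bar v=\xi\cdot\Pi(p\,\delta v)+s\,\Pi\bigl(\delta v\,\nabla_p^*\zeta'\bigr). \tag{22}
$$
Once integrated along a segment parallel to $\xi$, this identity is stable under bounded pointwise limits in $v$. By the monotone class theorem, it extends in this form to all bounded Borel $v$. The first term on the right-hand side is at most $\sigma$ in absolute value, and the second is at most $Ch\sigma$. Since $\sigma\le\|v\|_\infty/s$, the lemma follows. ∎

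### 5.3 Proof of Lemma 10

We have $\|\nabla u\|_2^2=-\langle u,\mathcal L_0u\rangle\le1$. Applying (18) and (19) to $j=\nabla u$ gives $\|\nabla^2u\|_2+\|A^2u\|_2\le C$. Moreover,
$$
\|\nabla u\|_4^4=-\int u\Bigl(|\nabla u|^2\mathcal L_0u+2\nabla u^{\mathsf T}\nabla^2u\,\nabla u\Bigr)d\pi\le C\|\nabla u\|_4^2,
$$
so that $\|Au\|_4=3^{1/4}\|\nabla u\|_4\le C$. The main point is the estimate
$$
\bigl\|\sqrt a\,\bigl(u(y)-u(Q_s)\bigr)\bigr\|_2\le Cs\eta. \tag{23}
$$

We have no dimension-free Lipschitz bound on $u$, so we regularize it with the semigroup $T_\theta=e^{\theta\mathcal L_0}$, in the spirit of [1]. Since $\nabla^2V\ge-LI$, the Bakry–Émery gradient bound and Wang's Harnack inequality hold (see [24] and [2, Theorems 3.2.4 and 5.6.1]). They state that, for bounded $w\ge0$,
$$
|\nabla T_\theta u|\le e^{L\theta}\,T_\theta|\nabla u|,\qquad\bigl(T_\theta w(z)\bigr)^2\le T_\theta(w^2)(x)\,\exp\Bigl(\frac{L|x-z|^2}{1-e^{-2L\theta}}\Bigr).
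$$
Take $\theta=s\eta\le1$ and $\Gamma=(T_\theta|\nabla u|^2)^{1/2}$, so that $\|\Gamma\|_4\le\|\nabla u\|_4\le C$. The two inequalities give $|\nabla T_\theta u(z)|\le C\Gamma(x)$ whenever $|z-x|^2\le\theta$. Using $|T_\theta u|\le1$ for more distant points, we obtain for all $x,z$
$$
|T_\theta u(z)-T_\theta u(x)|\le C\,\Gamma(x)\,|z-x|+\frac{2|z-x|^2}\theta.
$$
Choose $x=Q_s$, whose law is $\pi$, and $z=y$. Lemma 8 and Hölder's inequality give $\|T_\theta u(y)-T_\theta u(Q_s)\|_2\le C\theta$.

The remainder $u'=u-T_\theta u$ satisfies $\|u'\|_2\le\theta\|\mathcal L_0u\|_2\le\theta$. Hence $\|u'(Q_s)\|_2\le\theta$, and (3) gives $\|\sqrt a\,u'(y)\|_2=\|\sqrt a\,u'(q)\|_2\le\theta$. This proves (23).

Both remaining claims follow from (10), (23) and Lemma 8:
$$
\Bigl\|a\,\delta u-\frac{U_su-u}s\Bigr\|_2\le C\eta+\frac2s\|1-a\|_2\le C\eta,
$$
$$
\int a(1-a)(\delta u)^2\,d\mu\le C\eta^2+2\|1-a\|_2\|Au\|_4^2\le C(\eta^2+s\eta).\qquad∎
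$$

### 5.4 Proof of Lemma 11

Let $\kappa=\|u\|_2+\|\mathcal Lu\|_2$. Then $\alpha\|\nabla u\|_2^2\le-\langle u,\mathcal Lu\rangle\le\kappa^2$. The field $j=D\nabla u$ satisfies $\nabla^*j=-\mathcal Lu$ and $\nabla j=D\nabla^2u+B$, where the $i$-th column of $B$ is $\partial_iD\,\nabla u$. Assumption 3 gives $|B|_F\le L|\nabla u|$. In addition,
$$
\operatorname{Tr}\bigl[(D\nabla^2u)^2\bigr]=|D^{1/2}\nabla^2u\,D^{1/2}|_F^2\ge\alpha^2|\nabla^2u|_F^2.
$$
Identity (18) therefore implies
$$
\alpha^2\|\nabla^2u\|_2^2\le\|\mathcal Lu\|_2^2+2L\|\nabla^2u\|_2\|\nabla u\|_2+(L^2+L)\|\nabla u\|_2^2.
$$
Hence $\|\nabla^2u\|_2+\|\nabla j\|_2\le C\kappa$. The bound on $\mathcal L_0u$ follows from (18) applied to $\nabla u$, and the bound on $A(p\cdot j)$ from (19).

Now let $u$ be bounded and in the domain of $\mathcal L$. The coefficients $e^{-V}D$ are locally Lipschitz and locally uniformly elliptic, so $u\in H^2_{\mathrm{loc}}$ by interior regularity [11, Theorem 8.8]. On $\mathbb R^m$, take $\chi\in C_c^\infty$ with values in $[0,1]$ and equal to $1$ near the origin, and set $\chi_k=\chi(\cdot/k)$. Then
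$$
\mathcal L(\chi_ku)=\chi_k\mathcal Lu+2\nabla\chi_k^{\mathsf T}D\nabla u+u\,\mathcal L\chi_k\longrightarrow\mathcal Lu\quad\text{in }L^2(\pi),
$$
because $u$ and $\operatorname{div}D$ are bounded and $\nabla V\in L^2(\pi)$. On the torus no truncation is needed. Finally, the mollifications of a compactly supported $H^2$ function converge in $H^2$, hence in graph norm. Neither operation increases the supremum norm. ∎

## References

[1] L. Ambrosio, E. Bruè and D. Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Adv. Math.* 339, 2018.

[2] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna and A. Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli* 19, 2013.

[4] M. Betancourt. Diagnosing suboptimal cotangent disintegrations in Hamiltonian Monte Carlo. arXiv:1604.00695.

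[5] N. Bou-Rabee, A. Donev and E. Vanden-Eijnden. Metropolis integration schemes for self-adjoint diffusions. *Multiscale Model. Simul.* 12, 2014.

[6] E. Bronasco, B. Leimkuhler, D. Phillips and G. Vilmart. Efficient Langevin sampling with position-dependent diffusion. arXiv:2501.02943.

[7] Y. Chen, K. Gatmiry and M. Jiang. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.

[8] S. Delong, F. Balboa Usabiaga, R. Delgado-Buscalioni, B. E. Griffith and A. Donev. Brownian dynamics without Green's functions. *J. Chem. Phys.* 140, 2014.

[9] M. Fathi and G. Stoltz. Improving dynamical properties of metropolized discretizations of overdamped Langevin dynamics. *Numer. Math.* 136, 2017.

[10] M. Fixman. Simulation of polymer dynamics. I. General theory. *J. Chem. Phys.* 69, 1978.

[11] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

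[12] M. Girolami and B. Calderhead. Riemann manifold Langevin and Hamiltonian Monte Carlo methods. *J. R. Stat. Soc. B* 73, 2011.

[13] A. M. Horowitz. A generalized guided Monte Carlo algorithm. *Phys. Lett. B* 268, 1991.

[14] S. Hottovy, A. McDaniel, G. Volpe and J. Wehr. The Smoluchowski–Kramers limit of stochastic differential equations with arbitrary state-dependent friction. *Commun. Math. Phys.* 336, 2015.

[15] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1995.

[16] B. Leimkuhler and P. A. Whalley. Accelerated sampling using position-adaptive Langevin dynamics. arXiv:2606.26881.

[17] T. Lelièvre, R. Santet and G. Stoltz. Unbiasing Hamiltonian Monte Carlo algorithms for a general Hamiltonian function. arXiv:2303.15918.

[18] R. Li, M. Tao, S. S. Vempala and A. Wibisono. The mirror Langevin algorithm converges with vanishing bias. *Algorithmic Learning Theory*, 2022.

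[19] M. Ludkin and C. Sherlock. Hug and hop: a discrete-time, nonreversible Markov chain Monte Carlo algorithm. *Biometrika* 110, 2023.

[20] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[21] G. O. Roberts and J. S. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B* 60, 1998.

[22] V. Srinivasan, A. Wibisono and A. Wilson. High-accuracy sampling from constrained spaces with the Metropolis-adjusted preconditioned Langevin algorithm. *Algorithmic Learning Theory*, 2025.

[23] D. W. Stroock and W. Zheng. Markov chain approximations to symmetric diffusions. *Ann. Inst. H. Poincaré Probab. Statist.* 33, 1997.

[24] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109, 1997.
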